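# The Price of Prior Independence in Reward-Rate Maximization under a Stochastic Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sequential identification of one of $m$ hypotheses under a geometric deadline, one stopping region minimizes the Bayes risk for all priors at once. Dayanik and Yu observed that the region which maximizes the reward rate changes with the prior. We determine the factor by which the reward rate must fall, at the least favorable prior, when a rule has to serve all priors. The worst case is taken over the densities, the deadline parameter, and the nondecision time. For equal rewards and $m\to\infty$, this factor is asymptotic to $\sqrt m/2$ for one stopping region, to $(m/4)^{1/(k+1)}$ for a menu of a fixed number $k$ of regions, to $\sqrt{2m/\ln m}$ for randomized stationary rules, and to $(m/16)^{1/3}$ for Bayes rules whose sampling cost is drawn at random. When the rewards may be arbitrarily unequal, the factor lies between $m-1$ and $m$ for each of these classes, and also for randomized time-dependent Markov rules. The factor $m$ is already guaranteed by guessing without any observation. In contrast, for two equally rewarded hypotheses, one explicit sampling cost earns at least $13/14$ of the maximum reward rate under every prior.

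**Key words.** reward-rate maximization, sequential multihypothesis testing, stationary policies, randomized stopping, time inconsistency

**AMS subject classifications.** 62L15, 62C10, 60G40, 90C40

## 1. Introduction

A decision maker who accumulates noisy evidence needs a criterion for when to stop. In Bayesian sequential analysis this criterion is a fixed set of beliefs: sampling ends when the posterior enters the set, and the prior matters only as the starting point of the posterior [14]. The criterion can therefore be computed, or learned, once and used unchanged when the frequencies of the alternatives change.

Models of human and animal decisions often take the long-run reward per unit time as the objective [2, 8, 10]. Dayanik and Yu [5] solved this problem for independent and identically distributed observations whose density is one of $f_1,\dots,f_m$. In their model the index $M$ of the true density has prior $\pi$. A choice $\mu$ made at time $\tau$ takes a further $T_0$ units of time to register, and it earns $r_M$ if it is correct and registers before a geometric deadline $\Theta$. The maximum reward rate is

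$$V(\pi)=\sup_{(\tau,\mu)}\frac{\mathbb E_\pi\big[r_M1_{\{\mu=M,\ \tau+T_0<\Theta\}}\big]}{\mathbb E_\pi[(\tau+T_0)\wedge\Theta]}.$$

They proved that it is attained by the Bayes rule with unit sampling cost $V(\pi)$. The optimal stopping region thus depends on the prior, and they concluded that no Markovian Bellman equation describes the optimal policy.

This paper asks how far their solution can be improved toward one that serves all priors. Failure of exact optimality leaves open that some fixed region is always nearly optimal. We call the largest ratio, over $\pi$, of $V(\pi)$ to the reward rate of a rule the *loss* of that rule. The *price* of a class of rules is the infimum of the losses in the class. For equal rewards, we find the worst-case price of four classes, including the leading constants:

| Class of rules | Worst-case price as $m\to\infty$ |
|---|---|
| one stopping region | $(1+o(1))\,\sqrt m/2$ |
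| a menu of $k$ regions, one of which is selected by the prior ($k$ fixed) | $(1+o(1))\,(m/4)^{1/(k+1)}$ |
| stopping with a probability that depends on the current posterior | $(1+o(1))\,\sqrt{2m/\ln m}$ |
| the Bayes rule for a random sampling cost whose law is the same for all priors | $(1+o(1))\,(m/16)^{1/3}$ |

The estimate for menus is uniform in $k$. It shows that on the order of $\ln m$ regions are necessary and sufficient to keep the worst-case loss bounded.

For arbitrary positive rewards, all four worst-case prices lie in $[m-1,m]$, and the same is true if the stopping probability may also depend on time. Since guessing at time zero has loss at most $m$, *these rules then have essentially no better guarantee than ignoring the data.*

The upper bounds hold for all densities, deadline parameters, and nondecision times. The examples for the lower bounds have finite observation alphabets, long nondecision times, and long deadlines. One class is not fully resolved: for time-dependent randomized Markov rules and equal rewards, we show only that the price lies asymptotically between $(m/16)^{1/3}$ and $\sqrt{2m/\ln m}$.

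The closest earlier work is [5], whose reduction is an instance of the parametric approach to fractional programming [6]. Testing under random deadlines is also studied in [7, 3]. Aggarwal, Chandrasekaran, and Nair [1] had noted that optimal policies for discounted ratio criteria depend on the initial state. The literature on time-inconsistent stopping responds to such dependence by seeking equilibria [4, 11], whereas we compare the best rule in a class with the optimum for each prior. It is known that randomization can help a memoryless controller [13], and that randomizing once differs from randomizing at every step when recall is imperfect [12]. We are not aware of earlier nontrivial bounds on the prices considered here.

In section 2, we define the classes and construct the rules that attain the upper bounds. In section 3, we construct the examples that give the matching lower bounds. In section 4, we specialize to small numbers of hypotheses.

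## 2. Prior-independent rules: Upper bounds

After normalizing the problem in section 2.1, we show that

- geometrically spaced sampling costs give a good menu of regions (section 2.2);
- adding an artificial deadline gives a good randomized stationary rule (section 2.3);
- a truncated uniform distribution gives a good random sampling cost (section 2.4).

### 2.1. Reward rate and Bayes risk in normalized form

A *problem* consists of distinct densities $f_1,\dots,f_m$, rewards $r_j>0$ scaled so that $\max_jr_j=1$, an integer $T_0\ge1$, and a number $p=1-q\in(0,1)$. Given $M=j$, the observations $X_1,X_2,\dots$ are independent with density $f_j$. The deadline is independent of everything else, and $\mathbb P\{\Theta>n\}=q^n$.

Let $\Pi_n$ be the posterior given $X_1,\dots,X_n$. Behavior after the deadline is irrelevant, so we take $\tau\le\infty$ to be a possibly randomized stopping time of the observations. The terminal choice always maximizes $r_j\Pi_\tau^{(j)}$. Put

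$$g(\pi)=\max_jr_j\pi_j,\qquad \Lambda=\sum_{j=1}^m\frac1{r_j},\qquad \delta=\frac p{q^{-T_0}-1}.$$

Then $1/\Lambda\le g\le1$, and $\Lambda=m$ for equal rewards. Also $(1-pT_0)/T_0\le\delta\le1/T_0$. With $q^\infty=0$, define

$$A(\pi,\tau)=\mathbb E_\pi[q^\tau g(\Pi_\tau)],\qquad B(\pi,\tau)=\delta\,\mathbb E_\pi[\tau\wedge\Theta]=\delta\,\mathbb E_\pi\sum_{n<\tau}q^n,\qquad \rho=\frac A{1+B}.$$

A trial has expected reward $q^{T_0}A$ and expected duration $q^{T_0}(1+B)/\delta$. The reward rate is therefore $\delta\rho$. We write

$$U(\pi)=\sup_\tau\rho(\pi,\tau)=V(\pi)/\delta,\qquad G_\pi(c)=\sup_\tau\{A(\pi,\tau)-cB(\pi,\tau)\},\quad c>0.$$

The function $G_\pi$ is convex and nonincreasing, with values in $[g(\pi),1]$. The minimum Bayes risk of [5] at unit sampling cost $\delta c$ equals $\sum_jr_j\pi_j+q^{T_0}(c-G_\pi(c))$. We use the following two results of that paper.

**(F1)** [5, section 2]. For every $c>0$, the entrance time $\tau_c$ of $(\Pi_n)_{n\ge0}$ into $\Gamma_c=\{\pi:G_\pi(c)=g(\pi)\}$ attains $G_\pi(c)$ for all $\pi$.

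**(F2)** [5, Propositions 8 and 11]. We have $G_\pi(U(\pi))=U(\pi)$, and $\tau_{U(\pi)}$ attains $U(\pi)$.

Randomization raises neither supremum, because $A$ and $B$ are linear under mixing. Since $G_\pi(c)$ involves $\delta$ only through the product $\delta c$, (F1) holds for any $q\in(0,1)$ and any $\delta>0$.

We consider the following classes.

- $\mathrm{Reg}_k$ consists of menus of $k$ Borel subsets of the simplex. For each prior the best of the $k$ entrance times is used.
- $\mathrm{Mark}$ consists of sequences of Borel functions $\varphi_n$ with values in $[0,1]$. At time $n\ge0$ the rule stops with probability $\varphi_n(\Pi_n)$, using a fresh coin.
- $\mathrm{Stat}$ is the subclass of $\mathrm{Mark}$ in which $\varphi_n=\varphi$ for all $n$.
- $\mathrm{Cost}$ consists of the rules $\tau_\xi$, where $\xi>0$ is drawn from a fixed law at the start of each trial.

The loss of a rule or menu is $\sup_\pi U(\pi)/\rho(\pi)$. For a class $\mathcal C$, set

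$$P_m(\mathcal C)=\sup_{\text{problems}}\ \inf_{\mathcal C}\ \sup_\pi\frac{U(\pi)}{\rho(\pi)},$$

where the outer supremum is over problems with $m$ hypotheses and equal rewards. Let $P_m^*(\mathcal C)$ be the same quantity with arbitrary positive rewards. Thus a rule may be tailored to everything in the problem, but must then face all priors.

Two elementary facts will be used repeatedly. First,

$$A-vB\ge y\quad\Longrightarrow\quad\rho\ge\frac{y+vB}{1+B}\ge\min\{y,v\}.\tag{1}$$

Second, for a rule in $\mathrm{Mark}$, let $A^+$ and $B^+$ be the values obtained when it is forced to continue at time zero. The pair $(A,1+B)$ is a convex combination of $(g(\pi),1)$ and $(A^+,1+B^+)$, so

$$\rho\le\max\Big\{g(\pi),\frac{A^+}{1+B^+}\Big\}.\tag{2}$$

### 2.2. Stopping regions

We first bound the effect of using the wrong sampling cost.

**Proposition 1.** *Let $c>0$, $G=G_\pi(c)$, and $\psi=G(1+c-G)/c$. Then*

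$$\frac{U(\pi)}{\rho(\pi,\tau_c)}\le\max\{\psi,1/\psi\}.$$

*Proof.* Put $b=(1-G)/c$. The function $B\mapsto(G+cB)/(1+B)$ is monotone on $[0,b]$, with endpoint values $G$ and $1/(1+b)$. Every rule has $A\le\min\{1,G+cB\}$, so $U(\pi)\le\max\{G,1/(1+b)\}$.

For $\tau_c$ we have $A=G+cB\le1$. Hence $B\le b$ and $\rho(\pi,\tau_c)\ge\min\{G,1/(1+b)\}$. Finally, $G(1+b)=\psi$. ∎

**Proposition 2.** *Let $\Lambda\ge4$, $k\ge1$, and $K=(\Lambda/4)^{1/(k+1)}$. The menu $\Gamma_{c_1},\dots,\Gamma_{c_k}$ with $c_i=K^i/\Lambda$ has loss at most $K+1$.*

*Proof.* Fix $\pi$ and write $U=U(\pi)$. If $U<c_1$, then (1) gives $\rho(\pi,\tau_{c_1})\ge\min\{g(\pi),c_1\}\ge1/\Lambda>U/K$.

If $U\ge c_i$, then $G_\pi(c_i)\ge G_\pi(U)=U\ge c_i$, so $\rho(\pi,\tau_{c_i})\ge c_i$. This settles the cases $c_i\le U<c_{i+1}$ with $i<k$.

If $U\ge c_k=1/(4K)$, apply Proposition 1 with $c=c_k$. Here $\psi-1=(G-c)(1-G)/c\ge0$, and

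$$\psi\le\frac{(1+c)^2}{4c}=K+\frac12+\frac1{16K}\le K+1.\qquad∎$$

### 2.3. Randomized stationary rules

A region with a small sampling cost can waste much time under a prior for which the reward rate is high. We limit this waste by giving up at a constant rate, and we choose the region to be optimal in the presence of this artificial deadline.

**Proposition 3.** *Every problem admits a rule in $\mathrm{Stat}$ with loss at most $(1+o(1))\sqrt{2\Lambda/\ln\Lambda}$ as $\Lambda\to\infty$. The error term depends only on $\Lambda$.*

*Proof.* For large $\Lambda$, let $K$ be the largest solution of $K^2(\ln K-2\ln\ln K)=\Lambda$. Then $K\sim\sqrt{2\Lambda/\ln\Lambda}$. Put

$$w=e^{-\delta/K},\qquad F(u)=ue^{-1/(Ku)},\qquad c=F(K/\Lambda)=\frac{(\ln K)^2}\Lambda.$$

The function $F$ is increasing, $c\ge1/\Lambda$, and $K^2c\ge\ln K$.

Let $A',B',G'$ be defined like $A,B,G_\pi(c)$, with $q$ replaced by $qw$ and with $\delta$ unchanged. Let $\Gamma'$ and $\tau'$ be the corresponding region and entrance time from (F1). Take $\varphi=1$ on $\Gamma'$ and $\varphi=1-w$ elsewhere. This rule has $A\ge A'(\pi,\tau')$ and $B=wB'(\pi,\tau')$. Writing $B'=B'(\pi,\tau')$, we obtain

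$$\rho\ge\frac{G'+cB'}{1+B'},\qquad B'\le\frac\delta{1-w}\le K+1.\tag{3}$$

If $U=U(\pi)\le K/\Lambda$, then $\rho\ge\min\{G',c\}\ge1/\Lambda\ge U/K$.

Suppose that $U>K/\Lambda$. Let $\tau^*$ attain $U$, with values $A^*$ and $B^*$, so that $A^*=U(1+B^*)$. Consider the probability measure with density $q^{\tau^*}g(\Pi_{\tau^*})/A^*$. Because $nq^n\le\sum_{i<n}q^i$ and $g\le1$, the mean of $\tau^*$ under this measure is at most $B^*/(\delta A^*)\le1/(\delta U)$. Jensen's inequality gives $A'(\pi,\tau^*)\ge A^*e^{-1/(KU)}$. Consequently,

$$G'\ge F(U)(1+B^*)-cB^*\ge F(U)\ge c.$$

If $U\le Kc$, then (3) gives $\rho\ge c\ge U/K$. If $U>Kc$, it gives

$$\rho\ge\frac{F(U)}{K+2}\ge\frac{Ue^{-1/\ln K}}{K+2}.$$

The loss is therefore at most $(K+2)e^{1/\ln K}$. ∎

### 2.4. Random sampling costs

**Proposition 4.** *Suppose that $K=(\Lambda/16)^{1/3}\ge3$. Let $c_0=K/\Lambda=1/(16K^2)$ and $\xi=\max\{c_0,Z\}$, where $Z$ is uniform on $[0,1/K]$. Then $\tau_\xi$ has loss at most $(K+1)(1-1/K)^{-2}$.*

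*Proof.* Fix $\pi$ and write $g=g(\pi)$ and $U=U(\pi)$. The convex function $G_\pi$ equals $g$ on $[1/\delta,\infty)$. Its second derivative is thus a measure $\nu$ on $(0,\infty)$ with

$$G_\pi(c)=g+\int(s-c)^+\nu(ds),\qquad\int s\,\nu(ds)\le1.$$

By (F1), $-B(\pi,\tau_c)$ is a subgradient of $G_\pi$ at $c$. Hence $B(\pi,\tau_c)$ equals $\nu((c,\infty))$ plus a fraction of $\nu(\{c\})$. Moreover, $A(\pi,\tau_c)=G_\pi(c)+cB(\pi,\tau_c)$. Averaging over $\xi$ gives

$$A=g+\int s\,a(s)\,\nu(ds),\qquad B=\int a(s)\,\nu(ds),$$

where $a(s)=0$ for $s<c_0$, $a(s)=\min\{1,Ks\}$ for $s>c_0$, and $0\le a(c_0)\le Kc_0$. In particular, $B\le K$ and $A-c_0B\ge g$. If $U\le c_0$, then (1) gives $\rho\ge1/\Lambda\ge U/K$.

Now let $U>c_0$, and put

$$\theta=1-1/K,\qquad v=\min\{U/K,c_0\},\qquad y=\min\{1,4KU\}.$$

The function $(s-v)a(s)$ is nonnegative. For $s>U$ we have $s-v\ge\theta s$. We also have $s\,a(s)\ge y(s-U)$, because $s^2\ge4U(s-U)$. By (F2), $\int(s-U)^+\nu(ds)=U-g$. Therefore

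$$A-vB\ge g+\theta y(U-g)\ge\frac1\Lambda+\theta y\Big(U-\frac1\Lambda\Big)\ge\frac1\Lambda+\theta^2yU.\tag{4}$$

If $U\le Kc_0$, then $v=U/K$ and $y=4KU$. By the arithmetic-geometric mean inequality, the right side of (4) is at least $\theta U/K$. So $\rho\ge\theta U/K$ by (1).

If $U>Kc_0$, then $v=c_0$ and $y\ge1/4\ge1/(K+1)$. Moreover, $yU+Kc_0\ge U$, because $4KU^2+1/(16K)\ge U$. Since $0\le B\le K$, (1) and (4) give

$$\rho\ge\min\Big\{\theta^2yU,\ \frac{\theta^2yU+Kc_0}{K+1}\Big\}\ge\frac{\theta^2U}{K+1}.\qquad∎$$

## 3. Prior-independent rules: Lower bounds

All of our examples exploit one conflict. A belief from which identification is slow is worth pursuing when the prior offers nothing better. The same belief should be abandoned when the prior also offers quick rewards. We show that

- this conflict can be arranged among $k+1$ priors at once (section 3.1);
- it persists when the rule has a clock or a random sampling cost (section 3.2);
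- for randomized stationary rules it is strongest when hypotheses are eliminated gradually (section 3.3);
- with unequal rewards it forces a loss arbitrarily close to $m-1$ (section 3.4).

In sections 3.1–3.3 the rewards are equal, $m\ge4$, $T_0=m^2$, and $p=m^{-8}$. In particular, $m^{-2}/2\le\delta\le m^{-2}$.

### 3.1. Stopping regions

In a *group problem*, the hypotheses are partitioned into groups. Group $i$ has $n_i$ members and a rate $\lambda_i\in[m^{-2},1/\delta]$. If $M$ lies in group $i$, each observation reveals $M$ with probability $\delta\lambda_i$, and otherwise reveals only the group.

Let $u_i$ be the uniform distribution on group $i$. Under a prior $\pi=\sum_i\alpha_iu_i$, every posterior after time zero is either a vertex of the simplex or one of the $u_i$. For such a prior and any rule, put

$$\beta=\sum_i\frac{\alpha_i}{n_i},\qquad b_i=\delta\sum_{n\ge0}q^n\,\mathbb P_\pi\{\tau>n,\ M\text{ is in group }i\text{ and is not revealed by time }n\}.$$

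**Proposition 5.** *In a group problem with prior $\pi=\sum_i\alpha_iu_i$, every rule satisfies*

$$\sum_ib_i\le B,\qquad\lambda_ib_i\le\alpha_i,\qquad A\le\beta+\sum_i\lambda_ib_i.\tag{5}$$

*A rule that continues at time zero and whenever the posterior is $u_i$ has $b_i\ge(1-1/m)\alpha_i/\lambda_i$. Moreover, for every $i$,*

$$U(\pi)\ge\Big(1-\frac1m\Big)\frac{\alpha_i}{1+\alpha_i/\lambda_i}.\tag{6}$$

*Proof.* The first inequality is immediate. Next,

$$\lambda_ib_i=\sum_{n\ge0}q^n\,\mathbb P_\pi\{\tau>n,\ M\text{ is in group }i\text{ and is first revealed at time }n+1\}.$$

This is at most $\alpha_i$, and it bounds the contribution to $A$ of the trials in which a member of group $i$ is revealed. In the remaining trials, $g(\Pi_\tau)\le\beta$ if $\tau=0$, and $g(\Pi_\tau)=1/n_i$ if $\tau\ge1$ and $M$ is in group $i$. Since $\{\tau=0\}$ is independent of $M$, these trials contribute at most $\beta$. This proves (5).

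A rule that continues at time zero and at $u_i$ has

$$b_i=\frac{\delta\alpha_i}{p+q\delta\lambda_i}\ge(1-2m^{-4})\frac{\alpha_i}{\lambda_i}.$$

If it stops in all other cases, then $A\ge q\lambda_ib_i$ and $B\le\delta+\alpha_i/\lambda_i$. This gives (6). ∎

**Proposition 6.** *There is an absolute constant $C$ such that, for all $m\ge4$ and $k\ge1$,*

$$P_m(\mathrm{Reg}_k)\ge K-C\sqrt K,\qquad\text{where }K=(m/4)^{1/(k+1)}.$$

*Proof.* We may assume that $\varepsilon=K^{-1/2}$ is smaller than a suitable absolute constant. All implied constants below are absolute. Take $k+1$ groups, with

$$\lambda_i=K^i/m\quad(1\le i\le k),\qquad\lambda_{k+1}=1/\delta,\qquad n_i=\lceil m\varepsilon^{i-1}\rceil\quad(2\le i\le k+1).$$

Group 1 contains the remaining hypotheses. Since $m\varepsilon^k\ge1$, we have $n_1=(1-O(\varepsilon))m$. Note that $\lambda_k=1/(4K)$.

Define $k+1$ priors by $\pi^1=u_1$ and

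$$\pi^j=a_ju_j+(1-a_j)\frac{\sum_{i<j}\varepsilon^{j-1-i}u_i}{\sum_{i<j}\varepsilon^{j-1-i}},\qquad2\le j\le k+1,$$

where $a_j=\varepsilon$ for $j\le k$ and $a_{k+1}=1/2$. By (6), $U(\pi^j)\ge(1-O(\varepsilon))\lambda_j$ for $j\le k$, and $U(\pi^{k+1})\ge(1-O(\varepsilon))/2$. Thus

$$U(\pi^j)\ge(1-O(\varepsilon))\,K\,\frac{\lambda_{j-1}}{1-a_j},\qquad2\le j\le k+1.\tag{7}$$

We claim that the entrance time into a region $\Gamma$ has $U(\pi^j)/\rho(\pi^j)\ge(1-O(\varepsilon))K$ in each of the following cases:

(a) $\pi^j\in\Gamma$;

(b) $j\le k$ and $u_j\in\Gamma$;

(c) $u_i\notin\Gamma$ for some $i<j$.

For $j=1$, cases (a) and (b) give $\rho=1/n_1=(1+O(\varepsilon))\lambda_1/K$, and (c) cannot occur. Let $j\ge2$. Under $\pi^j$ we have $\beta\le\varepsilon^{1-j}/m\le\varepsilon\lambda_{j-1}$.

In case (a), $\rho\le\beta\le\lambda_{j-1}$.

In case (b), $b_j\le\delta$. By (5), $A\le\beta+\delta\lambda_j+\lambda_{j-1}B\le\lambda_{j-1}(1+B)$, so again $\rho\le\lambda_{j-1}$.

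In case (c), we may assume that (a) fails. Since $\varepsilon K\ge1$, Proposition 5 gives

$$B\ge b_i\ge(1-O(\varepsilon))\frac{1-a_j}{\lambda_{j-1}}.$$

By (5), $A\le\beta+a_j+\lambda_{j-1}B$. Hence

$$\rho\le\lambda_{j-1}+\frac{\beta+a_j}B\le(1+O(\varepsilon))\frac{\lambda_{j-1}}{1-a_j}.$$

Comparison with (7) proves the claim.

If a region avoided all three cases for both $\pi^i$ and $\pi^j$, where $i<j$, it would both exclude and contain $u_i$. So each region avoids them for at most one prior. For any menu of $k$ regions, one of the $k+1$ priors therefore gives a ratio of at least $(1-O(\varepsilon))K$ under every region of the menu. ∎

### 3.2. Random sampling costs and time-dependent rules

**Proposition 7.** *As $m\to\infty$, both $P_m(\mathrm{Cost})$ and $P_m(\mathrm{Mark})$ are at least $(1-o(1))(m/16)^{1/3}$.*

*Proof.* Put $K=(m/16)^{1/3}$, $\varepsilon=K^{-1/2}$, and $\lambda=1/(4K^2)$. Take three groups with rates $m^{-2}$, $\lambda$, and $1/\delta$, in this order. Their sizes are $n_2=n_3=\lceil K^2\rceil$ and $n_1=m-2n_2$. Consider the priors

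$$\pi=(1-\lambda)u_1+\lambda u_2,\qquad\pi'=(1-\varepsilon)u_2+\varepsilon u_3.$$

By (6), $U(\pi)\ge(2-o(1))K/m$ and $U(\pi')\ge(1-o(1))\varepsilon$.

Measure the persistence of a rule at $u_2$ by

$$b=\delta\sum_{n\ge1}q^n(1-\delta\lambda)^nh_n.$$

Here $h_n=\prod_{t=1}^n(1-\varphi_t(u_2))$ for a rule in $\mathrm{Mark}$, and $h_n=\mathbb P\{u_2\notin\Gamma_\xi\}$ for a rule in $\mathrm{Cost}$.

Suppose that $b\le K$. Under $\pi$ we have $b_2\le\lambda(\delta+b)$ and $\beta=(1+o(1))/m$. Since $\lambda^2=1/(Km)$, (5) gives

$$\rho(\pi)\le\beta+m^{-2}+\lambda^2(\delta+b)\le(2+o(1))/m.$$

The loss is then at least $(1-o(1))K$.

Suppose that $b>K$. Under $\pi'$ we have $g(\pi')\le\beta\le K^{-2}$, and every rule satisfies $A\le K^{-2}+\varepsilon+\lambda B$. A rule in $\mathrm{Mark}$ has $B^+\ge(1-\varepsilon)b$.

For a rule in $\mathrm{Cost}$, apply (5) with prior $u_2$. It shows that $u_2\notin\Gamma_c$ implies $c<\lambda$. For large $m$ we have $\lambda<U(\pi')$, so such a $c$ satisfies $G_{\pi'}(c)\ge U(\pi')>g(\pi')$. Thus $\pi'\notin\Gamma_c$ as well, and $B\ge(1-\varepsilon)b$.

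For both classes, using (2) for the first, we conclude that

$$\rho(\pi')\le\max\Big\{K^{-2},\ \lambda+\frac{K^{-2}+\varepsilon}{(1-\varepsilon)K}\Big\}=(1+o(1))\frac\varepsilon K.$$

The loss is again at least $(1-o(1))K$. ∎

### 3.3. Randomized stationary rules

In a group problem, the expected gain from waiting is proportional to the expected time spent. To match Proposition 3, we need a problem in which a short wait is nearly worthless. We will show that a good stationary rule must have a small mean remaining time at all sufficiently uncertain beliefs in one part of that problem. Its sampling time there has an exponential tail, which prevents it from completing a long identification.

**Proposition 8.** *As $m\to\infty$, $P_m(\mathrm{Stat})\ge(1-o(1))\sqrt{2m/\ln m}$.*

*Proof.* Fix $\eta\in(0,1)$, and choose $\varepsilon\in(0,1/4)$ so that

$$(1+\varepsilon)(1+5\varepsilon)(1-\eta)^2<1.\tag{8}$$

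Put

$$K=(1-\eta)\sqrt{2m/\ln m},\qquad N=\lceil K(\ln K)^{1/4}\rceil,\qquad\lambda=\frac1{(1+5\varepsilon)K},\qquad w=e^{-\lambda\delta}.$$

Then $K^2\ln K\sim(1-\eta)^2m$, $K=o(N)$, and $N^2=o(m)$.

Partition the hypotheses into a set $E$ of size $N$, blocks $H_1,\dots,H_N$ of size $N$ each, and a remainder $I$ of size $(1-o(1))m$. An observation is generated as follows.

- If $M\in E$, it reveals $M$.
- If $M\in I$, it reveals $M$ with probability $\delta m^{-2}$, and otherwise reveals only that $M\in I$.
- If $M\in H_i$, it is a random subset of $H_i$ that contains $M$ and contains each other member independently with probability $w$.

Write $u_S$ for the uniform distribution on $S$. If $S$ lies in a block, the observation $X$ changes the belief $u_S$ into $u_{S\cap X}$.

Suppose that $m$ is large and that a stationary rule $\varphi$ has loss at most $K$. Write $A(S)$ and $B(S)$ for its values under the prior $u_S$. We derive a contradiction in four steps. All error terms are uniform in $\varphi$ and in the sets chosen.

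(a) *There is a block $H$ such that*

$$B(S)\le(1+2\varepsilon)K\big(1+A(S)/\varepsilon\big)\quad\text{for all nonempty }S\subseteq H.\tag{9}$$

Otherwise, choose a violating set $S_i\subseteq H_i$ for each $i$. Let $\bar A$ and $\bar B$ be the averages of $A(S_i)$ and $B(S_i)$, and consider

$$\pi=\varepsilon u_E+\frac{1-\varepsilon}N\sum_{i=1}^Nu_{S_i}.$$

Taking one observation shows that $U(\pi)\ge(1-o(1))\varepsilon$, whereas $g(\pi)\le1/N=o(1/K)$. By (2), $A^+/(1+B^+)\ge(1-o(1))\varepsilon/K$.

Given $M\in S_i$, the first posterior is $u_{S_i}$ with probability at least $w^N=1-o(1)$. Hence $A^+\le\varepsilon+\bar A+o(1)$ and $B^+\ge(1-\varepsilon-o(1))\bar B$. Since $1/(1-\varepsilon)<1+2\varepsilon$, it follows that $\bar B\le(1+2\varepsilon)K(1+\bar A/\varepsilon)$. This contradicts the choice of the $S_i$.

(b) *There is an $N_0\ge1$, depending only on $\varepsilon$, such that $B(S)\le(1+4\varepsilon)K$ whenever $S\subseteq H$ and $|S|>N_0$.*

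Start from $u_S$, and let $Y_n$ be the size of the support of $\Pi_n$. Given the past, $Y_{n+1}-1$ is binomial with parameters $Y_n-1$ and $w$. For an integer $d\ge1$, write $y^{(d)}=y(y+1)\cdots(y+d-1)$. Then

$$\mathbb E\Big[\frac1{Y_{n+1}^{(d)}}\,\Big|\,Y_n=y\Big]=\frac1{w^dy^{(d)}}\sum_{z=0}^{y-1}\binom{y-1+d}{z+d}w^{z+d}(1-w)^{y-1-z}\le\frac1{w^dy^{(d)}}.$$

So $w^{dn}/Y_n^{(d)}$ is a supermartingale, also in the filtration that includes the coins and the deadline. Since $y^d\le y^{(d)}\le d!\,y^d$, every finite stopping time $T$ satisfies

$$\mathbb E\big[(w^T/Y_T)^d\big]\le d!\,|S|^{-d}.\tag{10}$$

By (9), $B(S)\le4K/\varepsilon$. Let $\ell=\lceil8K/(\varepsilon^3\delta)\rceil$. The sequence $Y_n$ is nonincreasing, so Markov's inequality and (10) with $d=1$ give

$$A(S)=\mathbb E\Big[\frac{1_{\{\tau<\Theta\}}}{Y_\tau}\Big]\le\mathbb P\{\tau\wedge\Theta>\ell\}+\mathbb E\frac1{Y_\ell}\le\frac{\varepsilon^2}2+\frac{\exp(8\varepsilon^{-3}+1)}{|S|}.$$

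Thus $A(S)\le\varepsilon^2$ when $|S|$ exceeds a suitable $N_0$. Substitution into (9) proves the assertion.

(c) *There is a $C$, depending only on $\varepsilon$, such that $A(S)\le C/|S|$ for all nonempty $S\subseteq H$.*

Let $T=\tau\wedge\Theta\wedge\inf\{n:Y_n\le N_0\}$. By (b), $\mathbb ET\le b:=(1+4\varepsilon)K/\delta$ from every starting set in $H$. We convert this into an exponential moment by a discrete form of Khas'minskii's argument [9].

Given $T>n$ and $\Pi_{n+1}$, the variable $T-n-1$ is stochastically dominated by a copy of $T$ started from $\Pi_{n+1}$. This uses the stationarity of $\varphi$. The identity $\binom Tj=\sum_{n<T}\binom{T-n-1}{j-1}$ and induction on $j$ then give $\mathbb E\binom Tj\le b^j$. Consequently,

$$\mathbb E(1+x)^T\le\frac1{1-xb}\qquad\text{for }0\le x<1/b.$$

Choose an integer $d\ge2$ such that $d'=d/(d-1)$ satisfies $d'(1+4\varepsilon)<1+5\varepsilon$. For $x=w^{-d'}-1$, we have $xb\to d'(1+4\varepsilon)/(1+5\varepsilon)<1$. Hence $\mathbb Ew^{-d'T}$ is bounded in terms of $\varepsilon$. Hölder's inequality and (10) yield

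$$\mathbb E\frac1{Y_T}\le\frac{(d!)^{1/d}}{|S|}\big(\mathbb Ew^{-d'T}\big)^{1/d'}.$$

On $\{\tau<\Theta\}$, either $T=\tau$ or $Y_T\le N_0$. Therefore $A(S)\le N_0\,\mathbb E[1/Y_T]$, which proves the assertion.

(d) *The rule fails under a prior that makes $H$ rare.*

Put

$$L=\frac{\ln N+\ln\ln N}\lambda\sim(1+5\varepsilon)K\ln K,\qquad\alpha=\frac1{\varepsilon L},\qquad\pi=\alpha u_H+(1-\alpha)u_I.$$

Consider the rule that stops after one observation if $M\in I$, and after $\lceil L/\delta\rceil$ observations if $M\in H$. In the second case it isolates $M$ with probability at least $1-Ne^{-\lambda L}=1-o(1)$, and $q^{\lceil L/\delta\rceil}=1-o(1)$. Its value of $B$ is at most $\delta+\alpha L$. So

$$U(\pi)\ge\frac{1-o(1)}{(1+\varepsilon)L}.$$

We now bound the reward rate of $\varphi$. Since $\alpha/N=o(1/m)$, we have $g(\pi)\le(1+o(1))/m$. As in Proposition 5, the event $\{M\in I\}$ contributes at most $1/|I|+m^{-2}B^+$ to $A^+$. By (c) and (10), the event $\{M\in H\}$ contributes at most $C\alpha/(wN)=o(1/m)$. Hence $\rho(\pi)\le(1+o(1))/m$ by (2). Since the loss is at most $K$,

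$$K\ge\frac{(1-o(1))\,m}{(1+\varepsilon)(1+5\varepsilon)K\ln K}.$$

This contradicts (8), because $K^2\ln K\sim(1-\eta)^2m$. As $\eta$ was arbitrary, the proposition follows. ∎

Propositions 2–4 and 6–8 combine to give the main result for equal rewards.

**Corollary 9.** *There is an absolute constant $C$ such that, for all $m\ge4$ and $k\ge1$,*

$$K-C\sqrt K\le P_m(\mathrm{Reg}_k)\le K+1,\qquad K=(m/4)^{1/(k+1)}.$$

*As $m\to\infty$,*

$$P_m(\mathrm{Reg}_1)\sim\frac{\sqrt m}2,\qquad P_m(\mathrm{Stat})\sim\sqrt{\frac{2m}{\ln m}},\qquad P_m(\mathrm{Cost})\sim\Big(\frac m{16}\Big)^{1/3}.$$

*In particular, $P_m(\mathrm{Reg}_{k_m})$ stays bounded if and only if $\liminf_{m\to\infty}k_m/\ln m>0$.*

### 3.4. Unequal rewards

The bounds of section 2 involve $\Lambda$, which can be much larger than $m$. We now show that $\Lambda$ cannot be replaced by $m$. In the example, the belief moves along a line. It moves in one direction under the valuable hypotheses and in the other under a nearly worthless one. The current belief and the elapsed time do not tell the rule which way it is moving.

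**Proposition 10.** *Let $m\ge2$ and $k\ge1$. If $\mathcal C$ is any of $\mathrm{Reg}_k$, $\mathrm{Stat}$, $\mathrm{Mark}$, and $\mathrm{Cost}$, then*

$$m-1\le P_m^*(\mathcal C)\le m.$$

*Proof.* Each class contains the rule $\tau=0$, and $U(\pi)\le\sum_jr_j\pi_j\le m\,g(\pi)$. This proves the upper bound. The lower bound is trivial for $m=2$, so let $m\ge3$.

Fix $\eta\in(0,1/4)$. For a large integer $t$, put

$$T_0=t,\qquad D=t^2,\qquad\ell=kD+1,\qquad\gamma=\ell^{-2},\qquad p=\gamma^2.$$

Error terms refer to $t\to\infty$, and $\delta\sim1/t$.

Each observation reveals $M$ with probability $\gamma$, and is otherwise a sign. If $M<m$, the signs $+$ and $-$ have probabilities $(1-\gamma)^2$ and $\gamma(1-\gamma)$. If $M=m$, these probabilities are interchanged.

For $z\in\mathbb Z$, let $\pi^z$ give mass $s_z/(m-1)$ to each $j<m$ and mass $1-s_z$ to $m$, where

$$\frac{s_z}{1-s_z}=\omega\Big(\frac{1-\gamma}\gamma\Big)^z.$$

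The sign $\pm$ changes $\pi^z$ into $\pi^{z\pm1}$. Choose $\omega>0$ so that $s_{2\ell}\le\gamma$. Set $r_j=1$ for $j<m$ and $r_m=\gamma s_{-2\ell}$. We use only the priors $\pi^z$ with $|z|\le2\ell$.

Consider the rule that waits for $M$ to be revealed if $X_1=+$, and otherwise stops at time one. Since $\mathbb P_{\pi^z}\{X_1=+\}\le2\gamma$, it has $B\le3\delta$. It also has $A\ge(1-o(1))s_z$. Hence

$$U(\pi^z)\ge(1-o(1))s_z.\tag{11}$$

Suppose that a member of $\mathcal C$ satisfies

$$\rho(\pi)\ge\Big(\frac1{m-1}+2\eta\Big)U(\pi)\quad\text{for all }\pi.\tag{12}$$

For the rule used at $\pi^z$, let $a_+(z)$ be the probability that $\tau\ge\ell$ when it is fed only plus signs. Let $a_-(z)$ be the probability that $\tau\ge D$ when it is fed only minus signs.

Given $M<m$, the first $\ell$ observations are all plus signs with probability at least $1-2\ell\gamma$. These signs do not distinguish among $1,\dots,m-1$. Therefore

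$$\rho(\pi^z)\le A\le r_m+s_z\Big(2\ell\gamma+a_+(z)+\frac1{m-1}\Big).$$

On the other hand, $A\le(1+\gamma)s_z$, while the trials with $M=m$ give

$$B\ge\delta Dq^D(1-s_z)(1-\gamma)^{2D}a_-(z)=(1-o(1))\,t\,a_-(z).$$

For large $t$, (11) and (12) thus force

$$a_+(z)\ge\eta\quad\text{and}\quad a_-(z)<\eta^2\qquad\text{for all }|z|\le2\ell.\tag{13}$$

We show that (13) is impossible in each class.

(a) In $\mathrm{Reg}_k$, two of the indices $0,D,\dots,kD$, say $z<z'$, use the same region. Since $a_+(z)>0$, this region avoids $\pi^z,\dots,\pi^{z+\ell-1}$. Hence $a_-(z')=1$.

(b) In $\mathrm{Cost}$, the region $\Gamma_\xi$ avoids $\pi^0,\dots,\pi^{\ell-1}$ with probability $a_+(0)$. Hence $a_-(\ell-1)\ge\eta$.

(c) In $\mathrm{Mark}$, which contains $\mathrm{Stat}$, put $h(n,z)=-\ln(1-\varphi_n(\pi^z))\in[0,\infty]$. The substitution $y=z-2n$ gives

$$\sum_{z=0}^{2\ell}\ln\frac1{a_-(z)}=\sum_{z=0}^{2\ell}\sum_{n<D}h(n,z-n)\le\sum_{|y|\le2\ell}\sum_{n<\ell}h(n,y+n)=\sum_{|y|\le2\ell}\ln\frac1{a_+(y)}.$$

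The last sum is at most $(4\ell+1)\ln(1/\eta)$. Hence $a_-(z)\ge\eta^2$ for some $z\in\{0,\dots,2\ell\}$.

So no member of $\mathcal C$ satisfies (12). Letting $\eta\downarrow0$ completes the proof. ∎

## 4. Examples with few hypotheses

The large losses of section 3 require many hypotheses. For the small, equally rewarded sets of alternatives common in experiments, Proposition 1 gives a good sampling cost that depends neither on the prior nor on the densities.

**Corollary 11.** *Suppose that all rewards equal one. For every $m\ge2$, the rule $\tau_c$ with $c=1/(2\sqrt m-1)$ has loss at most $m/(2\sqrt m-1)$. For $m=2$, the rule $\tau_{7/12}$ has loss at most $14/13$.*

*Proof.* The function $\psi(G)=G(1+c-G)/c$ is concave on $[1/m,1]$. It equals one at $G=1$ and never exceeds $(1+c)^2/(4c)$.

For $c=1/(2\sqrt m-1)$, this upper bound equals $mc$. Since $c\ge1/m$, we also have $\psi(1/m)\ge1/(mc)$.

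For $m=2$ and $c=7/12$, the upper bound is $361/336<14/13$, and $\psi(1/2)=13/14$. Proposition 1 gives both assertions. ∎

With three equally rewarded hypotheses, one region therefore earns more than $82\%$ of the maximum reward rate under every prior. With four, it earns at least $75\%$.

With two, the region is described by a lower and an upper threshold [5, section 4]. Exact optimization requires a separate search over the sampling cost for each prior. By Corollary 11, solving the single Bayes-risk problem with unit sampling cost

$$\frac7{12}\cdot\frac{p(1-p)^{T_0}}{1-(1-p)^{T_0}}$$

yields one pair of thresholds that earns at least $13/14\approx92.9\%$ of $V(\pi)$ for all $\pi$. We do not claim that these constants for small $m$ are optimal.
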